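# WHEN LOCAL TESTS DECIDE CONSISTENCY AND RELATIVE CONSISTENCY OF MARGINALS OVER ALL FINITE STATE SPACES

Claude

*Autonomous unpublished manuscript*

A set $P$ of marginal distributions is consistent if it has an extension. It is consistent relative to a prior $q$ if it has an extension dominated by $q$. Both properties are commonly tested on the subproblems induced by a family $\mathbf F$ of sets of variables. We determine the families for which such tests are correct for every choice of finite value sets.

1. For pairwise consistent $P$ with scheme $\mathbf A$, subproblems that share their marginals on a family $\mathbf I$ decide consistency if and only if $\mathbf A$ has a tree decomposition with bags inside members of $\mathbf A\cup\mathbf F$ and separators inside members of $\mathbf A\cup\mathbf I$.
2. If $\mathbf F$ covers $\mathbf A$, adding a global semidefinite constraint to fully shared marginals makes no further family correct.
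3. For consistent $P$ and a prior given as a maximum-entropy extension, the correct families are characterized by a linear condition on monotone set functions. They need not come from trees. There are schemes on $n$ variables for which sets of size four suffice, although every tree whose separators lie in edges of $\mathbf A$ needs a bag of size $\Omega(n/\log n)$.

*Keywords:* marginal problem, relative consistency, compact hypergraph, tree projection, sum of squares, maximum entropy

*Classification:* 62H17, 05C65, 90C22

## 1. INTRODUCTION

Estimation by minimum cross-entropy begins with two questions of feasibility. Let $X$ be a finite set of variables with finite value sets. Let $P=\{p_A:A\in\mathbf A\}$ and $Q=\{q_B:B\in\mathbf B\}$ be sets of distributions over subsets of $X$, and let the prior $q$ be the maximum-entropy (ME) extension of $Q$.

(*Consistency*) Does $P$ have an extension?

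(*Relative consistency*) Given that $P$ and $Q$ are consistent, does $P$ have an extension dominated by $q$?

Each question is a linear program with one unknown per state of $X$. Malvestuto [15] replaces it by subproblems, one for each member $Y$ of a family $\mathbf F$. Write $P(Y)=\{p_A[A\cap Y]:A\in\mathbf A\}$, where brackets denote marginals. The subproblem asks for an extension of $P(Y)$, which in the second case must be dominated by $q[Y]$.

He proves that this is correct when $\mathbf F$ is an acyclic cover of $\mathbf A$, respectively of $\mathbf A\cup\mathbf B$, whose separators lie in edges of $\mathbf A$. For consistency he also shows that the *compact hypergraph* of $\mathbf A$ is the finest cover of this kind. Whether a family of some other kind could do better is left undecided.

Call a test *exact* if it gives the right answer for all finite value sets and all data with the given schemes. We solve the following problem.

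> Given the schemes $\mathbf A$ and $\mathbf B$, find all families $\mathbf F$ whose tests are exact.

The answer has three parts.

- **Consistency.** Suppose $P$ is pairwise consistent, and require the local solutions to agree on the sets of a further family $\mathbf I$. The test is exact if and only if $\mathbf A$ has a tree decomposition with bags inside members of $\mathbf A\cup\mathbf F$ and separators inside members of $\mathbf A\cup\mathbf I$ (Theorem 5.1). With $\mathbf I$ empty, this shows that the compact hypergraph is optimal among all families, cyclic or not (Corollary 5.2).

- **Semidefinite tests.** Suppose every edge of $\mathbf A$ lies in a member of $\mathbf F$, and couple all subproblems by the sum-of-squares constraint. This test is exact if and only if $\mathbf A$ has a tree decomposition with bags inside members of $\mathbf F$ (Theorem 5.5).

- **Relative consistency.** Exactness is equivalent to a condition on monotone set functions that are additive over the components of $\mathbf B$ (Theorem 6.1). The condition can be checked by linear programs that do not involve the value sets. It also determines when the support of an ME extension is the join of its projections (Corollary 6.3). Here exact families can consist of far smaller sets than any tree of the kind used in [15] (Example 6.4).

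The negative parts of these results do not depend on how the subproblems are solved. For instance, a procedure that reads only $P(Y)$ and never rejects a consistent $P$ must accept whenever $P(Y)$ is consistent.

**Related Work.** The case $\mathbf F=\mathbf A$ of Theorem 5.1 is Vorob'ev's theorem [21]. Its relational analogue is in [5], and a version for semirings is in [3]. The sufficient condition for empty $\mathbf I$ is due to Matúš [17] for graphical schemes and to Malvestuto [15] in general.

For $\mathbf I=\mathbf F$ our condition is the existence of a *tree projection* [9]. Greco and Scarcello [11] showed that tree projections characterize the power of local consistency for relations. That result does not settle the probabilistic question, because pairwise consistent relations need not support pairwise consistent distributions.

When $\mathbf F$ consists of all sets of a given size, the tests are levels of the Sherali–Adams and Lasserre [14] hierarchies. Wainwright and Jordan [22] gave sufficient conditions for both in terms of treewidth. Carbonnel, Romero and Živný [6] characterized exactness of the linear levels. The semidefinite lower bounds of Thapper and Živný [19] fix the allowed cost functions and let the scheme vary, whereas we fix the scheme and allow an arbitrary $\mathbf F$. For relative consistency we know of no earlier necessary condition.

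Our main tool, Theorem 4.2, is a probabilistic counterpart of the weakly acyclic covers of Bárány, Gottlob and Otto [4]. The idea of removing unwanted states by attaching labels to values comes from Hodkinson and Otto [12] and from Hubička, Konečný and Nešetřil [13]. The parity obstructions go back to Vorob'ev and Tseitin [20]; see also [3].

Sections 2 and 3 collect the notions we need, and Section 4 proves the unfolding theorem. Sections 5 and 6 treat consistency and relative consistency. Section 7 lists what remains open.

## 2. HYPERGRAPHS

Throughout, $n=|X|$. A *hypergraph* on $X$ is a family of nonempty sets, its *edges*, with union $X$. A *face* of a family of sets is a subset, possibly empty, of one of its members. The subhypergraph of $\mathbf H$ *induced* by $Y$ is $\mathbf H(Y)=\{H\cap Y:H\in\mathbf H\}\setminus\{\emptyset\}$. A *complex* is a nonempty family of subsets of $X$ that contains all its faces.

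### 2.1. Tree decompositions

A *tree decomposition* of a family $\mathbf H$ is a tree whose nodes carry sets, called *bags*, with two properties. Every member of $\mathbf H$ lies in a bag, and the bags containing a given vertex form a subtree. The intersections of adjacent bags are the *separators*.

A complex is *acyclic* if its maximal members are the bags of one of its tree decompositions. Given a complex $\mathcal I$, we call it an *$\mathcal I$-tree* if this decomposition can be chosen with all separators in $\mathcal I$.

Acyclicity is equivalent to chordality together with conformality [5], which gives the following.

**Fact 2.1.** If a complex is not acyclic, there is a set $Y$ of $k\ge3$ vertices such that the maximal members of the complex induced on $Y$ are either the edges of a $k$-cycle or all $(k-1)$-subsets of $Y$.

### 2.2. Blocks

Let $\mathbf A\subseteq\mathbf H$ be hypergraphs on $X$. Two vertices are *adjacent* if they lie in a common edge of $\mathbf H$. A set $S$ *separates* two vertices outside $S$ if every path of adjacent vertices between them meets $S$. An *$\mathbf A$-block* of $\mathbf H$ is a maximal set no two of whose vertices are separated by a face of $\mathbf A$.

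**Lemma 2.2.** Consider the tree decompositions of $\mathbf H$ whose separators are faces of $\mathbf A$.

(i) In each of them, every $\mathbf A$-block lies in a bag.

(ii) One of them has the $\mathbf A$-blocks as its bags. Moreover, for each block $K$, no face of $\mathbf A(K)$ separates two vertices in $\mathbf H(K)$.

*Proof.* (i) Two vertices that share no bag are separated by a separator. Hence the subtrees belonging to the vertices of a block intersect pairwise, and so they have a common node.

(ii) We use induction on $n$. If no face of $\mathbf A$ separates two vertices, take the single bag $X$. Otherwise $X=X_1\cup X_2$, where both sets are proper, $X_1\cap X_2$ is a face of $\mathbf A$, and every edge lies in $X_1$ or $X_2$. Decompose $\mathbf H(X_1)$ and $\mathbf H(X_2)$, and join two bags that contain $X_1\cap X_2$.

For every resulting bag $K$, no face of $\mathbf A(K)$ separates two vertices in $\mathbf H(K)$, so $K$ lies in a block. By (i), the maximal bags are the blocks. The other bags are removed by contracting arcs. □

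The $\mathbf A$-blocks of $\mathbf A$ are the edges of the *compact hypergraph* of $\mathbf A$.

## 3. DISTRIBUTIONS

Each variable $v$ has a finite value set $\Omega_v$, and $\Omega=\prod_v\Omega_v$. We write $x_S$ for the restriction of a state and $\|p\|$ for the support of a distribution. A distribution $p$ is *dominated* by $q$ if $\|p\|\subseteq\|q\|$.

A *probabilistic database* (*pdb*) with *scheme* $\mathbf A$ is a set $P=\{p_A:A\in\mathbf A\}$, where $p_A$ is a distribution over $A$. An *extension* of $P$ is a distribution $p$ over $X$ with $p[A]=p_A$ for all $A$. The pdb is *pairwise consistent* if $p_A[A\cap A']=p_{A'}[A\cap A']$ for all $A,A'$.

The *join* of relations $r_A$, $A\in\mathbf A$, is the set of states $x$ with $x_A\in r_A$ for all $A$. A function on $\Omega$ is *$\mathbf A$-local* if it has the form $\sum_{A\in\mathbf A}f_A(x_A)$.

**Fact 3.1.** (Vorob'ev [21]) Distributions over the bags of a tree decomposition that agree on the separators have a common extension.

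**Fact 3.2.** (Malvestuto [15, Theorem 6.1]) Let $P$ and $Q$ be consistent pdb's with schemes $\mathbf A$ and $\mathbf B$, and let $q$ be the ME extension of $Q$. Take a tree decomposition of $\mathbf A\cup\mathbf B$ whose separators are faces of $\mathbf A$. Then $P$ has an extension dominated by $q$ if and only if, for every bag $C$, $P(C)$ has an extension dominated by $q[C]$.

We also need the usual description of the supports of ME extensions (cf. [8]).

**Fact 3.3.** A nonempty set $R\subseteq\Omega$ is the support of the ME extension of a consistent pdb with scheme $\mathbf B$ if and only if it is the zero set of a nonnegative $\mathbf B$-local function.

*Proof.* The ME extension $q$ of $Q$ dominates every extension of $Q$ [7]. So the largest mass that an extension can put outside $\|q\|$ is zero. By linear-programming duality there is a $\mathbf B$-local $h\ge1_{\Omega\setminus\|q\|}$ with $\mathbb E_qh=0$. Its zero set is $\|q\|$.

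Conversely, let $R$ be the zero set of a $\mathbf B$-local $h\ge0$, and let $Q$ consist of the marginals of the uniform distribution on $R$. Then $R\subseteq\|q\|$ by domination, and $\|q\|\subseteq R$ because $\mathbb E_qh=0$. □

## 4. UNFOLDING A FAMILY OF DISTRIBUTIONS

This section shows how to enlarge the value sets so that a state can be assembled from local data only along a tree. Prescribed equalities between marginals are preserved.

An *array* is a random vector $\xi=(\xi_w)_{w\in W}$ indexed by a finite set of *points*. Each point $w$ has a *sort* $v\in X$, and $\xi_w\in\Omega_v$. A *tuple* over $S$ is a choice of one point of each sort in $S$. Thus a distribution over $S$ is an array with exactly one point of each sort in $S$.

A *sampler* consists of finite value sets and a finite nonempty list of arrays. A state $y$ of $S$ *occurs* in an array $\xi$ if $\Pr(\xi_z=y)>0$ for some tuple $z$. For $x\in\Omega$, define the complex

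$$\mathcal G(x)=\{S\subseteq X:\ x_S\text{ occurs in some array}\}.$$

Let $\mathcal I$ be a complex. An *$\mathcal I$-lift* of a sampler is a sampler with the same index sets, together with maps $\pi$ from the new value sets to the old ones, such that:

(L1) The image under $\pi$ of each new array has the law of the corresponding old array.

(L2) Suppose two old subarrays, matched by a sort-preserving bijection, have the same law, and their set of sorts belongs to $\mathcal I$. Then the corresponding new subarrays have the same law.

Lifts can be composed, and (L1) gives $\mathcal G(x')\subseteq\mathcal G(\pi x')$.

**Lemma 4.1.** Let $\mathcal G$ be a complex that is not an $\mathcal I$-tree. There are finite value sets $\Theta_v$ and distributions $\nu_S$ over the sets $S\in\mathcal G$ such that:

(i) $\nu_S[E]=\nu_E$ whenever $E\subseteq S$ and $E\in\mathcal I$;

(ii) no state $\theta$ satisfies $\theta_S\in\|\nu_S\|$ for all maximal $S\in\mathcal G$.

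*Proof.* Suppose first that $\mathcal G$ is acyclic. Then it has distinct maximal members $T,T'$ with $U=T\cap T'\notin\mathcal I$. Use binary values. Let $\nu_T$ be uniform on the states of even parity on $U$, and let $\nu_{T'}$ be uniform on those of odd parity. Let every other $\nu_S$ be uniform. No member of $\mathcal I$ contains $U$, so (i) holds, and (ii) is clear.

Otherwise take $Y$ and $k$ from Fact 2.1, and make the variables outside $Y$ constant.

- For a cycle, use uniform bits that are equal across all edges but one, and different across that one.
- For the $(k-1)$-subsets of $Y$, use values in $\mathbb Z_{k-1}$. Take the uniform distribution with sum $1$ on one subset, and with sum $0$ on each of the others. Adding the $k$ equations gives $0=1$.

In both cases all proper marginals of these distributions are uniform. So their marginals define distributions $\nu_S$ that satisfy (i) and (ii). □

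**Theorem 4.2.** Every sampler has an $\mathcal I$-lift with the following property. For every new state $x'$ there is an $\mathcal I$-tree $\mathcal C$ such that

$$\mathcal G(x')\subseteq\mathcal C\subseteq\mathcal G(\pi x').$$

*Proof.* We describe one round of the construction. Let $D$ be the set of states $x$ for which $\mathcal G(x)$ is not an $\mathcal I$-tree. For each $x\in D$, take $\Theta^x_v$ and $\nu^x_S$ from Lemma 4.1. The new value set of $v$ is

$$\Omega_v\times\prod_{x\in D}(\Theta^x_v\cup\{*\}),$$

and $\pi$ is the first projection.

To lift an array, draw its old values. For $x\in D$, let $S(x)$ be the set of those $v$ such that some point of sort $v$ received the value $x_v$. Then $S(x)\in\mathcal G(x)$. Draw $\theta^x$ from $\nu^x_{S(x)}$, independently for different $x$. A point of sort $v$ gets the $x$-coordinate $\theta^x_v$ if its old value is $x_v$, and $*$ otherwise.

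Condition (L1) is immediate. For (L2), consider a subarray whose set of sorts is in $\mathcal I$. It reads $\theta^x$ on a set $E\subseteq S(x)$, where $E\in\mathcal I$ is determined by the old values of the subarray. Given all old values, $\theta^x_E$ has law $\nu^x_E$. Hence the new law of the subarray is determined by its old law.

Now let $\pi x'=x\in D$, and suppose that $\mathcal G(x')=\mathcal G(x)$. Let $S$ be maximal in $\mathcal G(x)$. In a draw that produces $x'_S$ we have $S(x)\supseteq S$, and hence $S(x)=S$. So the $x$-coordinates of $x'$ on $S$ lie in $\|\nu^x_S\|$. This holds for all maximal $S$, contrary to Lemma 4.1(ii). Thus the equality $\mathcal G(x')=\mathcal G(\pi x')$ can hold only for an $\mathcal I$-tree.

Perform $2^n$ rounds. A final state and its successive projections give a chain of $2^n+1$ complexes. Two consecutive ones coincide, and this complex is the required $\mathcal C$. □

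## 5. THE CONSISTENCY PROBLEM

### 5.1. Linear tests

Let $\mathbf A$ be a hypergraph on $X$, and let $\mathbf F$ and $\mathbf I$ be families of subsets of $X$. A pairwise consistent pdb $P$ with scheme $\mathbf A$ *passes the test $(\mathbf F,\mathbf I)$* if there are extensions $p_Y$ of $P(Y)$, for $Y\in\mathbf F$, such that

$$p_Y[S]=p_{Y'}[S]\quad\text{for every face }S\subseteq Y\cap Y'\text{ of }\mathbf I.$$

Every consistent pdb passes. The test is *exact* if, for all finite value sets, every pairwise consistent pdb that passes is consistent.

**Theorem 5.1.** The test $(\mathbf F,\mathbf I)$ is exact if and only if $\mathbf A$ has a tree decomposition whose bags are faces of $\mathbf A\cup\mathbf F$ and whose separators are faces of $\mathbf A\cup\mathbf I$. If the test is not exact, it is passed by a pdb whose supports have an empty join.

*Proof.* (*if*) Give a bag $C$ the distribution $p_A[C]$ if it lies in an edge $A$. Otherwise give it $p_Y[C]$ for some $Y\supseteq C$ in $\mathbf F$. In both cases this is an extension of $P(C)$.

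Adjacent bags therefore agree on a separator that is a face of $\mathbf A$. Any other separator is a face of $\mathbf I$ between two bags of the second kind, and these agree by the test. Fact 3.1 gives an extension of $P$.

(*only if*) Start with one-element value sets and, for each $E\in\mathbf A\cup\mathbf F$, the unique distribution over $E$. Apply Theorem 4.2, taking for $\mathcal I$ the faces of $\mathbf A\cup\mathbf I$. Let $p_E$ be the lifted distributions. By (L2), $P=\{p_A:A\in\mathbf A\}$ is pairwise consistent and passes the test.

Suppose $x'$ lies in the join of the supports of $P$. Then $\mathbf A\subseteq\mathcal G(x')$, while $\mathcal G(\pi x')$ consists of the faces of $\mathbf A\cup\mathbf F$. An $\mathcal I$-tree between these two complexes gives a tree decomposition of the stated kind. So if there is no such decomposition, the join is empty and $P$ is inconsistent. □

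Taking $\mathbf I$ empty and using Lemma 2.2, we obtain a converse to the decomposition theorem of [15, Section 5].

**Corollary 5.2.** The subproblems $P(Y)$, $Y\in\mathbf F$, decide the consistency of all pairwise consistent pdb's with scheme $\mathbf A$ if and only if every edge of the compact hypergraph of $\mathbf A$ is an edge of $\mathbf A$ or lies in a member of $\mathbf F$.

The compact hypergraph is computable in polynomial time (see [15]), so exactness is easy to recognize when $\mathbf I$ is empty. For $\mathbf I=\mathbf F$, recognizing exactness is the tree projection problem, which is NP-complete [10].

**Remark 5.3.** For Corollary 5.2 there are counterexamples with small value sets. Let $K$ be an $\mathbf A$-block of $\mathbf A$ that is not an edge. Let $E_1,\dots,E_k$, $k\ge2$, be the maximal edges of $\mathbf A(K)$. Make the variables outside $K$ constant.

Each $v\in K$ holds one bit for each $E_i\ni v$, and its bits have even sum. Demand that the bits belonging to $E_i$ have odd sum for $i=1$ and even sum for $i>1$. No state meets all these demands. Let $\mu_i$ be uniform on the states that violate only the $i$-th.

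Let $S$ be a face of $\mathbf A$ that contains neither $E_i$ nor $E_j$. By Lemma 2.2(ii), the incidence graph of $\{E_1,\dots,E_k\}$ has a path from $E_i$ to $E_j$ that avoids the vertices in $S$. Flipping the bits along this path carries $\mu_i$ to $\mu_j$ and fixes the values on $S$. The zero state and the choice $S=\emptyset$ show that every $\mu_i$ is defined.

Put $p_A=\mu_i[A]$ for any $i$ with $E_i\not\subseteq A$. This pdb is pairwise consistent, and its supports have an empty join. Yet $\mu_i[Y]$ extends $P(Y)$ whenever $E_i\not\subseteq Y$. So $P(Y)$ is consistent for every $Y\not\supseteq K$.

**Corollary 5.4.** Suppose an edge of the compact hypergraph of $\mathbf A$ is not a face of $\mathbf A\cup\mathbf F$. Then there is a contingency table with positive $\mathbf A$-marginals for which the maximum likelihood estimate exists in every hierarchical model $\mathbf A(Y)$, $Y\in\mathbf F$, but not in the model $\mathbf A$.

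*Proof.* The estimate exists if and only if the observed marginals have a strictly positive extension (see [8]). Take $P$ from Remark 5.3. Let $U$ be the uniform pdb, and put $P_\lambda=(1-\lambda)U+\lambda P$. The largest $\lambda\in[0,1]$ for which $P_\lambda$ is consistent is rational and smaller than $1$. For this $\lambda$, every $P_\lambda(Y)$ has a strictly positive extension.

Being pairwise consistent, $P$ has a signed extension [16]. If $P_\lambda$ had a strictly positive extension, we could perturb it in that direction and increase $\lambda$. So it has none. A rational extension of $P_\lambda$, scaled to integers, is the required table. □

### 5.2. Semidefinite tests

Assume now that every edge of $\mathbf A$ is a face of $\mathbf F$. A pdb $P$ *passes the semidefinite test on $\mathbf F$* if there is a signed measure $\nu$ on $\Omega$ such that

$$\nu[A]=p_A\quad(A\in\mathbf A),\qquad \sum_x\nu(x)g(x)^2\ge0\quad\text{for every }\mathbf F\text{-local }g.$$

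Taking indicators for $g$ shows that the marginals $\nu[Y]$, $Y\in\mathbf F$, are distributions. So this test is at least as strict as the test $(\mathbf F,\mathbf F)$. It also constrains the marginals of $\nu$ on the unions $Y\cup Y'$, which may be all of $X$. Nevertheless it is exact for the same families.

**Theorem 5.5.** Let every edge of $\mathbf A$ be a face of $\mathbf F$. The semidefinite test on $\mathbf F$ is exact if and only if $\mathbf A$ has a tree decomposition whose bags are faces of $\mathbf F$.

If there is no such decomposition, then for every $\varepsilon\in(0,1)$ there are finite value sets, a pdb $P$ that passes the test, and relations $r_A$ with empty join such that

$$\sum_{A\in\mathbf A}\bigl(1-p_A(r_A)\bigr)<\varepsilon.\tag{1}$$

The if-part follows from Theorem 5.1. A pdb that satisfies (1) is inconsistent, so it remains to prove the last assertion.

Let $\mathcal F$ be the complex of faces of $\mathbf F$, and assume there is no decomposition with bags in $\mathcal F$. Then some connected component of $\mathbf A$ has none. By making the other variables constant, we may assume that $\mathbf A$ is connected. It then has at least two edges.

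The plan is to label states by the groups of constraints that they can satisfy. One labelling $u^*$ says that every single constraint holds. No state carries it, but it looks possible from any two members of $\mathbf F$. We show that a sum-of-squares identity valid for the true labellings extends approximately to $u^*$.

**Types and structures.** For $\alpha\subseteq\mathbf A$, let $\partial\alpha$ be the set of vertices that lie both in an edge of $\alpha$ and in an edge outside $\alpha$. A *piece* is a nonempty proper subfamily of $\mathbf A$. By connectedness, a piece has $\partial\alpha\ne\emptyset$.

A *type* is a set $u$ of pieces that contains the union of any two disjoint members. In particular, such a union is never $\mathbf A$. For any family $u$ of pieces write $u_S=\{\alpha\in u:\partial\alpha\subseteq S\}$. Note that $\partial(\alpha\cup\beta)\subseteq\partial\alpha\cup\partial\beta$.

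Let $u^*$ be the least family with two properties. It contains all singletons $\{A\}$, and it contains $\alpha\cup\beta$ whenever $\alpha,\beta\in u^*$ are disjoint and $\partial\alpha\cup\partial\beta\in\mathcal F$.

We claim that $\mathbf A\notin u^*$. Otherwise take a binary tree that derives $\mathbf A$. Label each leaf by its edge, and each inner node by the set $\partial\alpha\cup\partial\beta$ of its step. The nodes whose labels contain $v$ form the smallest subtree connecting the leaves that contain $v$. So this is a tree decomposition with bags in $\mathcal F$, a contradiction.

It follows that $u^*_S$ is a type for every $S\in\mathcal F$, although $u^*$ is not a type.

A *structure* is a finite set of sorted points together with a set of *facts* $(\alpha,z)$, where $\alpha$ is a piece and $z$ is a tuple over $\partial\alpha$. We require that, for every tuple $y$ over any set $S$,

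$$\operatorname{tp}(y)=\{\alpha:\ \partial\alpha\subseteq S\text{ and }(\alpha,y_{\partial\alpha})\text{ is a fact}\}$$

is a type. Replacing a point by several copies that inherit its facts gives a structure again.

**Lemma 5.6.** Let $S_1,\dots,S_m\in\mathcal F$ contain $T$. Let $y_1,\dots,y_m$ be tuples over these sets that coincide on $T$ and have no other common points. Their union carries a structure in which $\operatorname{tp}(y_i)=u^*_{S_i}$ for all $i$.

*Proof.* For nonempty $\alpha$, declare $(\alpha,z)$ a fact if $\alpha$ is a disjoint union of sets $\alpha_i\in u^*_{S_i}\cup\{\emptyset\}$ with the following property: each $v\in\partial\alpha_i\setminus T$ lies in $\partial\alpha$ and satisfies $z_v=(y_i)_v$.

Suppose $z$ is part of $y_j$. Then $\partial\alpha_i\subseteq T\subseteq S_j$ for $i\ne j$. So every nonempty $\alpha_i$ belongs to $u^*_{S_j}$, and hence so does $\alpha$. Conversely, every member of $u^*_{S_j}$ gives a fact on $y_j$. The case of empty $z$ shows that $\alpha=\mathbf A$ never arises.

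It remains to check closure. Let $(\alpha,z)$ and $(\beta,z')$ be facts inside one tuple $y$, with $\alpha\cap\beta=\emptyset$. Put $\gamma_i=\alpha_i\cup\beta_i$, which belongs to $u^*_{S_i}\cup\{\emptyset\}$.

Let $v\in\partial\gamma_i\setminus T$. Then $y_v=(y_i)_v$, so $v\notin\partial\gamma_j$ for $j\ne i$. The vertex $v$ lies in an edge outside $\gamma_i$, and this edge therefore belongs to no $\gamma_j$. Thus $v\in\partial(\alpha\cup\beta)$. Hence $\alpha\cup\beta\in\operatorname{tp}(y)$. □

**Lemma 5.7.** There are real numbers $c_u$, indexed by the types, such that

$$\sum_uc_u\,\Phi(u_S,u_{S'})=\Phi(u^*_S,u^*_{S'})$$

for all $S,S'\in\mathcal F$ and all real functions $\Phi$.

*Proof.* For a type $w$, let $\operatorname{irr}(w)$ consist of the members that are not disjoint unions of two members. They generate $w$, and removing one of them leaves a type. By Möbius inversion, there are numbers $c_u$ with

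$$\sum_{u\supseteq w}c_u=1[\operatorname{irr}(w)\subseteq u^*]\quad\text{for every type }w.$$

Let $J$ be a set of pieces, each with boundary inside $S$ or inside $S'$. The indicators $1[J\subseteq u]$ span the functions of $(u_S,u_{S'})$. So it suffices to prove that $\sum_{u\supseteq J}c_u=1[J\subseteq u^*]$.

Lemma 5.6, with two tuples and $T=S\cap S'$, gives a type $u^\circ$ with $u^\circ_S=u^*_S$ and $u^\circ_{S'}=u^*_{S'}$. If no type contains $J$, then $J\not\subseteq u^\circ$ and both sides vanish.

Otherwise let $w$ be the least type containing $J$. Then $\operatorname{irr}(w)\subseteq J$, so $J\subseteq u^*$ implies $\operatorname{irr}(w)\subseteq u^*$. Conversely, $\operatorname{irr}(w)\subseteq u^*$ implies $\operatorname{irr}(w)\subseteq u^\circ$. Then $w\subseteq u^\circ$, and hence $J\subseteq u^*$. □

**The relations.** Let $k$ be a large power of $2$, and put $N=2^{n+1}kn$. For each structure $W$ with points in $\{1,\dots,N\}$ we define an array $\xi^W$.

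Give the points distinct names by a uniformly random injection into $\{1,\dots,N\}$. The value of a point consists of its name and of one bit for each pair $(\alpha,a)$, where $\alpha$ is a piece and $a\in\{1,\dots,N\}^{\partial\alpha}$.

The bits are uniformly random subject to one condition for each piece $\alpha$ and each tuple $z$ over $\partial\alpha$. If $a$ lists the names in $z$, the $(\alpha,a)$-bits of the points of $z$ have odd sum exactly when $(\alpha,z)$ is a fact.

Different conditions involve disjoint sets of bits. A condition that involves a deleted point imposes nothing on the remaining ones. Hence:

(S1) The law of a subarray depends only on the induced substructure, up to isomorphism.

(S2) There are functions $\lambda_\alpha$ on the states of $\partial\alpha$ such that $\lambda_\alpha(\xi^W_z)=1$ if $(\alpha,z)$ is a fact, and $\lambda_\alpha(\xi^W_z)=0$ otherwise.

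Apply Theorem 4.2 with $\mathcal I$ the complex of all subsets of $X$. Both properties persist, with $\lambda_\alpha\circ\pi$ in place of $\lambda_\alpha$. Let $r_A$ consist of the states $y$ of $A$ that occur in the lift and satisfy $\lambda_{\{A\}}(\pi y_{\partial\{A\}})=1$.

**Lemma 5.8.** The join of the relations $r_A$ is empty.

*Proof.* Suppose $x'$ lies in the join, and put $x=\pi x'$. Theorem 4.2 gives a tree decomposition of $\mathbf A$ such that $x_C$ occurs in the original sampler for each bag $C$. Let $u=\{\alpha:\lambda_\alpha(x_{\partial\alpha})=1\}$. This family contains all singletons, and by (S2) $u_C$ is a type for every bag $C$.

Root the tree and assign each edge of $\mathbf A$ to a bag containing it. Let $\alpha_t$ consist of the edges assigned to the subtree at the node $t$. Then $\partial\alpha_t$ lies in the separator above $t$.

Each $\alpha_t$ is a disjoint union of singletons assigned to $t$ and of the sets belonging to the children of $t$. By induction from the leaves, $\alpha_t$ is empty or belongs to the type $u_C$, where $C$ is the bag of $t$. At the root this says that $\mathbf A$ is a piece, which is false. □

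Let $b(x)$ be the number of edges $A$ with $x_A\notin r_A$. We shall prove that, for large $k$, $b-\varepsilon$ is not a sum of squares of $\mathbf F$-local functions.

Suppose it is. Then $b-\varepsilon=|g|^2$ for a vector-valued function $g$ with $\mathbf F$-local coordinates. Fix a state $o$ and put

$$g_S(x_S)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}g(x_T,o_{X\setminus T}).$$

Then $g_S=0$ for $S\notin\mathcal F$, and $g=\sum_{S\in\mathcal F}g_S$. Moreover $|g_S|\le M:=2^n|\mathbf A|^{1/2}$, a bound that does not depend on $k$.

For tuples $y,y'$ over $S,S'\in\mathcal F$ in a structure $W$ with at most $N$ points, use the lifted array to define

$$\Gamma(y,y')=\mathbb E\,\langle g_S(\xi^W_y),g_{S'}(\xi^W_{y'})\rangle .$$

The constants implied by $O(\cdot)$ below depend only on $\mathbf A$ and $\mathbf F$.

**Lemma 5.9.** Up to an error $O(k^{-1/2})$, the number $\Gamma(y,y')$ is determined by $S$, $S'$, $\operatorname{tp}(y)$, $\operatorname{tp}(y')$ and the set of sorts on which $y$ and $y'$ coincide.

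*Proof.* By (S1) we need only compare two structures on the point set $y\cup y'$ that have the same facts inside $y$ and the same facts inside $y'$. Their common facts form a structure.

Starting from either structure, delete the remaining facts one at a time, in order of increasing $|\alpha|$. Each intermediate set is a structure. Indeed, if a deleted fact followed from two surviving ones, these would have smaller pieces and hence be common facts. Then the deleted fact would be common too.

There are $O(1)$ deletions. So it suffices to compare two structures that differ in one fact $(\alpha,z)$, where $z$ lies inside neither $y$ nor $y'$. Let $\Gamma_+$ and $\Gamma_-$ be the values with and without this fact.

The tuple $z$ contains a point $w$ of $y$ outside $y'$ and a point $w'$ of $y'$ outside $y$. Replace them by copies $w_1,\dots,w_k$ and $w'_1,\dots,w'_k$. Let $H$ be a Hadamard matrix of order $k$. Keep the copy of $(\alpha,z)$ through $w_i$ and $w'_j$ exactly when $H_{ij}=1$, and keep all copies of the other facts. Every tuple has a type taken from one of the two given structures, so this is a structure. It has at most $N$ points.

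Let $y_i$ and $y'_j$ be the copies of $y$ and $y'$. By (S1),

$$\Gamma(y_i,y'_j)=\tfrac12(\Gamma_++\Gamma_-)+\tfrac12(\Gamma_+-\Gamma_-)H_{ij}.$$

Since $H$ has operator norm $\sqrt k$, we have $|\sum H_{ij}\Gamma(y_i,y'_j)|\le M^2k^{3/2}$ and $|\sum H_{ij}|\le k^{3/2}$. Multiplying the displayed equation by $H_{ij}$ and summing gives $|\Gamma_+-\Gamma_-|\le4M^2k^{-1/2}$. □

For $T\subseteq S\cap S'$, let $\gamma_T(S,S')$ be the value of $\Gamma$ on two tuples of types $u^*_S$ and $u^*_{S'}$ that coincide exactly on $T$, in the structure of Lemma 5.6.

**Lemma 5.10.** $\displaystyle\sum_{S,S'\in\mathcal F}\gamma_{S\cap S'}(S,S')\ge-O(k^{-1/2})$.

*Proof.* Fix $T\in\mathcal F$. Apply Lemma 5.6 with $k$ tuples over each $S\in\mathcal F$ that contains $T$. Then replace each point over $T$ by two copies. We obtain a structure with at most $N$ points and tuples $y^\omega_{S,i}$, where $1\le i\le k$ and $\omega\in\{0,1\}^T$. Let $\xi$ be its array, and put

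$$V_T=\frac1k\sum_{S\supseteq T}\sum_{i=1}^k\sum_\omega(-1)^{|\omega|}g_S\bigl(\xi_{y^\omega_{S,i}}\bigr).$$

For $(S,i)\ne(S',i')$, the tuples $y^\omega_{S,i}$ and $y^{\omega'}_{S',i'}$ coincide exactly where $\omega$ and $\omega'$ do. The terms with $(S,i)=(S',i')$ contribute $O(1/k)$ to $\mathbb E|V_T|^2$. Lemma 5.9 therefore gives

$$0\le2^{-|T|}\,\mathbb E|V_T|^2=\sum_{S,S'\supseteq T}\ \sum_{T'\subseteq T}(-1)^{|T\setminus T'|}\gamma_{T'}(S,S')+O(k^{-1/2}).$$

Sum over $T\in\mathcal F$. For fixed $S$ and $S'$, all terms cancel except the one with $T'=S\cap S'$. □

*Proof of Theorem 5.5.* For a type $u$, consider the structure that consists of one tuple over $X$ of type $u$. By (S2), on its array $b$ equals the number of edges $A$ with $\{A\}\notin u$.

Take expectations in $b-\varepsilon=\sum_{S,S'}\langle g_S,g_{S'}\rangle$. By Lemma 5.9 there are functions $\Phi_{S,S'}$ such that

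$$\#\{A:\{A\}\notin u\}-\varepsilon=\sum_{S,S'\in\mathcal F}\Phi_{S,S'}(u_S,u_{S'})+O(k^{-1/2}),$$

and we may take $\Phi_{S,S'}(u^*_S,u^*_{S'})=\gamma_{S\cap S'}(S,S')$.

Multiply by $c_u$ and sum over $u$. Lemma 5.7 applies to both sides, because $\partial\{A\}\subseteq A\in\mathcal F$. Since $u^*$ contains every singleton, we obtain

$$-\varepsilon=\sum_{S,S'}\gamma_{S\cap S'}(S,S')+O(k^{-1/2}).$$

For large $k$ this contradicts Lemma 5.10. So $b-\varepsilon$ is not a sum of squares of $\mathbf F$-local functions.

The cone of such sums is closed. Indeed, the sum of the values of a member equals the trace of its Gram matrix in an orthonormal basis, so convergent sequences have bounded Gram matrices. Hence there is a signed measure $\nu$ that is nonnegative on the cone and satisfies $\nu(b)<\varepsilon\,\nu(1)$.

If $\nu(1)=0$, the Cauchy–Schwarz inequality would give $\nu(b)=0$, because $b$ is $\mathbf F$-local. So we can normalize to $\nu(1)=1$. The marginals $\nu[A]$ form a pdb that passes the test and satisfies (1). □

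## 6. THE RELATIVE-CONSISTENCY PROBLEM

Let $\mathbf A$ and $\mathbf B$ be hypergraphs on $X$, and let $\mathbf F$ be a nonempty family of subsets of $X$. Consider consistent pdb's $P$ and $Q$ with these schemes, and let $q$ be the ME extension of $Q$.

The pair $(P,Q)$ *passes on $\mathbf F$* if, for every $Y\in\mathbf F$, $P(Y)$ has an extension dominated by $q[Y]$. The family $\mathbf F$ is *exact for $(\mathbf A,\mathbf B)$* if, for all finite value sets, $P$ has an extension dominated by $q$ whenever $(P,Q)$ passes.

### 6.1. The criterion

For $Z\subseteq X$, let $\partial Z$ be the set of vertices outside $Z$ that share an edge of $\mathbf B$ with a vertex of $Z$.

A *quasi-measure* is a real function $\sigma$ on the subsets of $X$ such that:

- $\sigma(Z)\le\sigma(Z')$ whenever $Z\subseteq Z'$;
- $\sigma(Z\cup Z')=\sigma(Z)+\sigma(Z')$ whenever no edge of $\mathbf B$ meets both $Z$ and $Z'$.

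The name is borrowed from the topological notion of Aarnes [1]. Quasi-measures with values $0$ and $1$ correspond to the brambles of Seymour and Thomas [18].

For real weights $\tau=(\tau_B)_{B\in\mathbf B}$, write $\tau(Z)=\sum_{B:\,B\cap Z\ne\emptyset}\tau_B$. A quasi-measure $\sigma$ is *hidden from $Y$* if there are weights $\tau$ such that:

(H1) $\tau_B=0$ whenever $B$ is a face of $\mathbf A$ contained in $Y$;

(H2) $\sigma(Z)=\tau(Z)$ whenever $\partial Z$ is a face of $\mathbf A$ contained in $Y$.

Thus, on the sets whose boundaries the subproblem observes, $\sigma$ looks like a signed measure on the edges that it does not observe.

**Theorem 6.1.** The family $\mathbf F$ is exact for $(\mathbf A,\mathbf B)$ if and only if

$$\sigma(X\setminus K)=\sigma(X)\tag{2}$$

for every quasi-measure $\sigma$ hidden from all members of $\mathbf F$ and every $\mathbf A$-block $K$ of $\mathbf A\cup\mathbf B$ that lies in no member of $\mathbf F$.

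If $\mathbf F$ is not exact, there is a pair $(P,Q)$ that passes although the join of the supports of $P$ is disjoint from $\|q\|$.

*Proof.* (*if*) Let $(P,Q)$ pass. By Fact 3.3, $\|q\|$ is the zero set of a function $h=\sum_Bh_B\ge0$. Put

$$\sigma_x(Z)=h(x)-\min\{h(x'):x'_{X\setminus Z}=x_{X\setminus Z}\}.$$

The terms for edges disjoint from $Z$ cancel. So there is a function $m_Z$ such that

$$\sigma_x(Z)=\sum_{B:\,B\cap Z\ne\emptyset}h_B(x_B)-m_Z(x_{\partial Z}).\tag{3}$$

Each $\sigma_x$ is a quasi-measure, and $\sigma_x=0$ for $x\in\|q\|$. Take any extension $p$ of $P$, and let $\sigma=\mathbb E_p\sigma_x$.

Let $Y\in\mathbf F$. The solution of the subproblem on $Y$ is the marginal of a distribution $p^Y$ supported in $\|q\|$. The distributions $p$ and $p^Y$ agree on every face of $\mathbf A$ contained in $Y$. So the weights

$$\tau_B=\mathbb E_ph_B-\mathbb E_{p^Y}h_B$$

satisfy (H1). Subtracting the expectations of (3) under $p$ and $p^Y$ gives (H2). Hence $\sigma$ is hidden from every member of $\mathbf F$.

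Let $K$ be a block. If $K$ lies in a member of $\mathbf F$, that subproblem supplies an extension of $P(K)$ dominated by $q[K]$. Otherwise (2) gives

$$0=\sigma(X)-\sigma(X\setminus K)=\mathbb E_p\min\{h(x'):x'_K=x_K\},$$

so $p[K]$ itself is dominated by $q[K]$. By Lemma 2.2(ii) and Fact 3.2, $P$ has an extension dominated by $q$.

(*only if*) Let $\sigma$ and $K$ violate (2), so that $\sigma(X\setminus K)<\sigma(X)$. Write $\mathbf F=\{Y_1,\dots,Y_m\}$, and let $\tau^i$ be weights that hide $\sigma$ from $Y_i$. Put $Y_0=X$ and $\tau^0=0$. We construct random states $\xi^0,\dots,\xi^m$ of $X$. The first will define $P$, and $\xi^i$ will solve the subproblem on $Y_i$.

*The sampler.* In $\xi^i$, each variable $v$ carries a *flag*, equal to $0$ if $v\in Y_i$ and to $i$ otherwise. In addition, for every $B\in\mathbf B$ that is not a face of $\mathbf A$, the variables of $B$ carry uniformly random elements of $\mathbb Z_{m+1}$ with sum $i$. These are drawn independently for different $B$. Two properties follow.

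(a) If $S\subseteq Y_i$ is a face of $\mathbf A$, then $\xi^i_S$ and $\xi^0_S$ have the same law.

(b) If a state of $S$ occurs in both $\xi^i$ and $\xi^j$ with $i\ne j$, then $S\subseteq Y_i\cap Y_j$. If moreover $S\in\mathbf B$, then $S$ is a face of $\mathbf A$, and so $\tau^i_S=\tau^j_S=0$.

Apply Theorem 4.2, taking for $\mathcal I$ the faces of $\mathbf A$. Both properties persist in the lift. On the new value sets define

$$h(x)=\sigma(X)+\sum_{B\in\mathbf B}h_B(x_B).$$

Here $h_B(y)=-\tau^i_B$ if $y$ occurs in the lifted $\xi^i$, which is unambiguous by (b). If $y$ does not occur, $h_B(y)$ is a constant so large that $h$ is positive whenever it is used.

*Claim.* Let $x$ be a new state such that $x_B$ occurs for all $B\in\mathbf B$. Take a tree decomposition supplied by Theorem 4.2 for $x$. For each bag $C$, choose an index $i(C)$ such that $(\pi x)_C$ occurs in the original $\xi^{i(C)}$. Then $h(x)\ge0$, and

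$$h(x)\ge\sigma(X)-\sigma(X\setminus C)\quad\text{for every bag }C\text{ with }i(C)=0.\tag{4}$$

*Proof of the Claim.* Root the tree at any bag. For a node $t$, let $Z_t$ be the set of vertices that appear only in the subtree at $t$. The tree decomposes $\mathbf B$, so:

- $\partial Z_t$ lies in the separator above $t$, which is a face of $\mathbf A$;
- no edge of $\mathbf B$ meets the sets $Z_c$ of two different children $c$ of $t$;
- an edge that meets $Z_t$ but no $Z_c$ lies in the bag of $t$.

By (b), an edge $B$ inside a bag of index $i$ has $h_B(x_B)=-\tau^i_B$.

Put $\rho_0=\sigma$, and $\rho_i(Z)=\tau^i(Z)$ for $i\ge1$. Suppose a node $c$ and its parent have different indices $j$ and $i$. By (b) their separator lies in $Y_i\cap Y_j$. So (H2) gives $\rho_i(Z_c)=\sigma(Z_c)=\rho_j(Z_c)$.

Let $H(Z)=\sum_{B:\,B\cap Z\ne\emptyset}h_B(x_B)$. We prove by induction from the leaves that $H(Z_t)\ge-\rho_i(Z_t)$, where $i$ is the index of $t$. By the preceding paragraph, the children of $t$ satisfy $H(Z_c)\ge-\rho_i(Z_c)$.

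If $i\ge1$, adding the remaining edges gives $H(Z_t)\ge-\tau^i(Z_t)$. If $i=0$, the remaining edges contribute nothing, and

$$H(Z_t)\ge-\sum_c\sigma(Z_c)=-\sigma\Bigl(\bigcup_cZ_c\Bigr)\ge-\sigma(Z_t).\tag{5}$$

At the root, $Z_t=X$, and $\rho_i(X)=\sigma(X)$ by (H2). So $h(x)\ge0$. If the root is a bag $C$ of index $0$, then $\bigcup_cZ_c=X\setminus C$, and the first part of (5) gives (4). This proves the Claim.

*The counterexample.* By the Claim, $h\ge0$ everywhere. For $i\ge1$ we have $h(\xi^i)=\sigma(X)-\tau^i(X)=0$. By Fact 3.3, the zero set of $h$ is the support of the ME extension $q$ of a consistent pdb $Q$ with scheme $\mathbf B$.

Let $P$ consist of the marginals of the lifted $\xi^0$. It is consistent. By (a), the law of $\xi^i_{Y_i}$ extends $P(Y_i)$, and it is dominated by $q[Y_i]$. So $(P,Q)$ passes.

Suppose that $x\in\|q\|$ lies in the join of the supports of $P$. Then all flags of $x$ are $0$, and $\mathbf A\cup\mathbf B\subseteq\mathcal G(x)$. So the tree in the Claim decomposes $\mathbf A\cup\mathbf B$, and by Lemma 2.2(i) some bag $C$ contains $K$.

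The flags force $C\subseteq Y_{i(C)}$. Since $K$ lies in no member of $\mathbf F$, we get $i(C)=0$. Now (4) gives

$$h(x)\ge\sigma(X)-\sigma(X\setminus C)\ge\sigma(X)-\sigma(X\setminus K)>0,$$

a contradiction. □

For each block, the criterion is a linear program in $2^n+|\mathbf F||\mathbf B|$ unknowns. In particular exactness is decidable, although its definition ranges over all value sets.

### 6.2. Consequences

The first consequence identifies subproblems that no exact family can split.

**Corollary 6.2.** Suppose an $\mathbf A$-block $K$ of $\mathbf A\cup\mathbf B$ contains an edge $B_0\in\mathbf B$ that is not a face of $\mathbf A$. Then every exact family has a member containing $K$. If every block contains such an edge, $\mathbf F$ is exact if and only if every block is a face of $\mathbf F$.

*Proof.* Let $\sigma(Z)=1$ if $Z$ meets $B_0$, and $\sigma(Z)=0$ otherwise. This is a quasi-measure, and the unit weight on $B_0$ hides it from every set. It has $\sigma(X\setminus K)=0$ and $\sigma(X)=1$. □

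The second concerns supports alone. It extends the fact that an acyclic scheme determines the support of its ME extension by a join [15, Theorem 3.12].

**Corollary 6.3.** Let $\mathbf B$ and $\mathbf F$ be hypergraphs on $X$. The following are equivalent.

(i) For all finite value sets and every consistent pdb with scheme $\mathbf B$, the support of the ME extension is the join of its projections onto the edges of $\mathbf F$.

(ii) The only quasi-measure with $\sigma(X\setminus Y)=\sigma(X)$ for all $Y\in\mathbf F$ is zero.

*Proof.* Take $\mathbf A=\{X\}$. Then (i) says that $\mathbf F$ is exact, and $X$ is the only block. If $X\in\mathbf F$, both statements hold. Otherwise it suffices to show that $\sigma$ is hidden from $Y$ if and only if $\sigma(X\setminus Y)=\sigma(X)$.

If $\sigma$ is hidden, then $\sigma(X)=\tau(X)=\tau(X\setminus Y)=\sigma(X\setminus Y)$.

Conversely, assume $\sigma(X\setminus Y)=\sigma(X)$. For each component $D$ of $\mathbf B(X\setminus Y)$, put the weight $\sigma(D)$ on one edge that meets $D$. All other weights are zero, so (H1) holds.

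Let $\partial Z\subseteq Y$ and $Z'=X\setminus(Z\cup\partial Z)$. No edge meets both $Z$ and $Z'$, and every component lies in one of them. Hence $\tau(Z)=\sigma(Z\setminus Y)$. Moreover,

$$\sigma(X)\ge\sigma(Z)+\sigma(Z')\ge\sigma(Z\setminus Y)+\sigma(Z'\setminus Y)=\sigma(X\setminus Y)=\sigma(X).$$

So $\sigma(Z)=\sigma(Z\setminus Y)=\tau(Z)$, which is (H2). □

Finally, relative consistency has exact families that no tree accounts for. The mechanism is that a subset of a set of quasi-measure zero again has quasi-measure zero. An argument may therefore give up part of the region it has already treated, as in the non-monotone search games of Adler [2].

**Example 6.4.** Let $n=2m\ge6$, and let $\mathbf B$ be the cycle on $\{1,\dots,n\}$, with arithmetic modulo $n$. Let $\mathbf A$ consist of the edges of $\mathbf B$, the pairs

$$\{j,2j\}\ \ (1\le j\le m),\qquad\{j,2j+2\}\ \ (1\le j<m),$$

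and their translates by $m$. Let $\mathbf F$ consist of $\{m,2m\}$, the sets $Y_j=\{j,2j,2j+1,2j+2\}$ for $1\le j<m$, and their translates by $m$.

*The family $\mathbf F$ is exact.* Let $\sigma$ be hidden from all its members, and write $(a,b)=\{a+1,\dots,b-1\}$. Every edge of $\mathbf B$ that meets $(j,2j+2)$ but not $(j,2j)$ lies in $Y_j$. By (H1), (H2) and monotonicity,

$$\sigma\bigl((j+1,2j+2)\bigr)\le\sigma\bigl((j,2j+2)\bigr)=\sigma\bigl((j,2j)\bigr).$$

Since $(1,2)$ is empty, induction gives $\sigma((m,2m))=0$. By symmetry, $\sigma((0,m))=0$. The member $\{m,2m\}$ then gives $\sigma(X)=\sigma(X\setminus\{m,2m\})=0$. So $\sigma=0$, and Theorem 6.1 applies.

*Trees need large bags.* Consider a tree decomposition of $\mathbf B$ whose separators are faces of $\mathbf A$. We may assume that no bag lies in an adjacent one. Its separators are then distinct, pairwise noncrossing chords of the cycle.

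Two of the displayed pairs with first entries $j$ and $j'$ cross if $j+2\le j'<2j$. So a noncrossing family contains $O(1)$ of them with first entry in each range $[2^s,2^{s+1})$. The same holds for their translates. The tree therefore has $O(\log n)$ bags, and one of them has $\Omega(n/\log n)$ vertices.

This applies in particular to every decomposition allowed in Fact 3.2. The members of $\mathbf F$, by contrast, have at most four vertices.

## 7. CONCLUSIONS

For tests that must be correct over all finite value sets, we have found every decomposition of the two feasibility problems of [15]. For consistency, a tree is always responsible for exactness. This holds whether the subproblems are solved separately, share marginals, or are coupled by the semidefinite constraint. For relative consistency of a consistent pdb, quasi-measures govern exactness, and they admit families of much smaller sets.

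Three questions remain.

- The value sets produced by Theorem 4.2 are very large. Outside the case of Remark 5.3 we do not know how small they can be, and our theorems do not classify exactness for a fixed size, such as binary variables.
- The linear programs of Theorem 6.1 have size exponential in $n$. We have not determined the complexity of recognizing exact families.
- We have not treated the third problem of [15], the numerical computation of the minimum cross-entropy extension.
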